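# A Short Proof of Finite-Time Sliding under Time-Varying Measurement Delays, with a Corrected Switching Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Pinto, Oliveira and Hsu (arXiv:2507.21281, Theorem 1) on finite-time sliding for uncertain linear systems with a time-varying measurement delay. The theorem is false as printed: the closed loop can have an equilibrium off the sliding surface. We correct the switching gain and obtain the same conclusion, for the same plant, assumptions and control law, by integrating one scalar equation. The corrected gain can be computed from measured signals, and neither Razumikhin's theorem nor convergence of the observer is needed. We also prove that the printed gain works for bounded delays and stable nominal sliding dynamics, provided that the observer error and the uncertainty are small and the gain factor is large. Explicit examples show that none of these last three conditions can be dropped.

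**Keywords:** sliding mode control, measurement delay, predictor feedback, finite-time reaching.

## 1 Introduction

When part of a state is measured late, its current value can be predicted by the variation of constants formula [1, 6, 7]. Model uncertainty makes the prediction inexact, and the predicted state is then driven by a *delayed* copy of the uncertainty. A sliding mode controller built on the prediction has to overcome this term.

Without delays, the classical method is to choose a switching gain larger than the perturbation of the sliding variable [2, 13]. Extensions to systems with delays, including controllers that use the delayed state, are treated in [4, 5, 11]. Finite-time arguments need care in this setting: Efimov et al. [3] showed that certain Razumikhin-type conditions for finite-time stability are incorrect.

Pinto, Oliveira and Hsu [10] combine a predictor, a super-twisting observer [9] and a relay. Their main theorem asserts finite-time sliding whenever the gain exceeds a specified affine function of the norm of the current state. Their derivation invokes convergence of the observer, changes coordinates, and applies Razumikhin's theorem to a quadratic Lyapunov function.

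**That theorem cannot be proved as printed, because it is false** (Section 5). This work proves the following instead.

- Theorem 1 gives finite-time sliding, with an explicit reaching time, under a corrected gain condition. It contains the printed statement whenever three unjustified steps of the original proof are valid.
- Corollary 1 meets that condition using measured signals. It needs only the assumptions of [10] and allows uncertainty of any size.
- Corollary 2 keeps the printed gain and gives both sliding and convergence of the state. It needs a bounded delay, stable nominal sliding dynamics, a small observer error, a large gain factor and a small uncertainty.

The proof of Theorem 1 consists of the identities (6), (7), (11) and one integration. It uses no Lyapunov function, change of coordinates, Razumikhin argument or super-twisting theory. The controller and identity (7) are due to [10]. The integration is the classical reaching argument [2, 13]; see also [8] for finite-time arguments without generalized derivatives. What is added here is the correction, its direct derivation, the two corollaries and the counterexamples.

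## 2 Problem Statement

The plant of [10] is

$$
\begin{aligned}
\dot x_1&=A_{11}x_1+A_{12}x_2+B_1(u+d)+D_1\delta(x,t),\\
\dot x_2&=A_{21}x_1+A_{22}x_2+D_2\delta(x,t),\\
y(t)&=x_2(t-\tau(t)),
\end{aligned}\tag{1}
$$

where $x=(x_1,x_2)\in\mathbb R^{n-p}\times\mathbb R^p$ and $u,d\in\mathbb R^m$. The matrices and the delay $\tau(t)\ge0$ are known. Write $A=(A_{ij})$ and $B=\begin{bmatrix}B_1\\0\end{bmatrix}$. The assumptions are:

- **(A.1)** $x_1$ is measured without delay.
- **(A.2)** $\|d(t)\|\le\alpha$.
- **(A.3)** $|\dot\tau|\le\bar r$, with $0<\bar r<1$.
- **(A.4)** $(A,B)$ is controllable.
- **(A.5)** $B$ has full rank.
- **(A.6)** $\|\delta(x,t)\|\le\bar\delta\|x\|$.

Unmarked norms are Euclidean or induced Euclidean. We abbreviate

$$
h(t)=t-\tau(t),\qquad x_\tau(t)=x(h(t)),\qquad \delta(t)=\delta(x(t),t),\qquad E(t)=e^{A_{22}\tau(t)}D_2 .
$$

By (A.3), $h$ is increasing and bi-Lipschitz, with $1-\bar r\le\dot h\le1+\bar r$. The plant starts at time $0$. We let $t_0$ be any time with $h(t_0)\ge0$ from which the controller is in operation.

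A solution is locally absolutely continuous, is defined for all future times, and satisfies the equations almost everywhere. The relay value $\operatorname{sign}(0)$ may be any number in $[-1,1]$, so Filippov solutions are included. The switching gain $\rho$ may vary and is locally integrable along solutions. The results of Section 4 apply to every such solution.

## 3 Predictor and Nonlinear Observer

### 3.1 Predictor for Measurement Delays

For $t\ge t_0$, the predictor is

$$
\hat x_2(t)=e^{A_{22}\tau(t)}y(t)+\int_{h(t)}^te^{A_{22}(t-\theta)}A_{21}x_1(\theta)\,d\theta. \tag{2}
$$

Variation of constants in (1) gives its error:

$$
\tilde x_2(t):=x_2(t)-\hat x_2(t)=\int_{h(t)}^te^{A_{22}(t-\theta)}D_2\delta(\theta)\,d\theta. \tag{3}
$$

Define

$$
w=B_1d+D_1\delta+A_{12}\tilde x_2,\qquad \zeta(t)=\dot h(t)E(t)\delta(h(t)). \tag{4}
$$

Leibniz's rule applied to (3) yields

$$
\dot{\tilde x}_2=A_{22}\tilde x_2+D_2\delta-\zeta. \tag{5}
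$$

Substituting $x_2=\hat x_2+\tilde x_2$ in (1), we therefore have

$$
\dot x_1=A_{11}x_1+A_{12}\hat x_2+B_1u+w, \tag{6}
$$

$$
\dot{\hat x}_2=A_{21}x_1+A_{22}\hat x_2+\zeta. \tag{7}
$$

### 3.2 Nonlinear Super-Twisting Observer

In [10], an estimate $\hat\xi$ of $w$ is generated by

$$
\begin{aligned}
\dot{\hat x}_1&=A_{11}\hat x_1+A_{12}\hat x_2+B_1u-k_1\frac{\tilde x_1}{\|\tilde x_1\|^{1/2}}+k_2\tilde x_1+\hat\xi,\\
\dot{\hat\xi}&=-k_3\frac{\tilde x_1}{\|\tilde x_1\|}-k_4\tilde x_1,\qquad \tilde x_1=x_1-\hat x_1 .
\end{aligned}\tag{8}
$$

Our proofs use only two facts about (8), both valid for all $k_1,\dots,k_4$. The signal $\hat\xi$ is continuous. Also, if $w\equiv0$, then $\hat x_1=x_1$, $\hat\xi\equiv0$ is a solution. The second fact is needed only in the examples.

## 4 Sliding Mode Control

### 4.1 Control Law

As in [10], let

$$
\bar x=(x_1,\hat x_2),\qquad S=[\,I\ \ S_2\,],\qquad s=S\bar x, \tag{9}
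$$

with $SB$ nonsingular. Since $SB=B_1$, the matrix $B_1$ is invertible and $m=n-p$. The control law [10, (33)] thus reads

$$
u=-B_1^{-1}\big(\hat\xi+SA\bar x+\rho\operatorname{sign}(s)\big), \tag{10}
$$

where the sign is taken componentwise. Adding $S_2$ times (7) to (6) and inserting (10) gives

$$
\dot s=(w-\hat\xi)+S_2\zeta-\rho\operatorname{sign}(s). \tag{11}
$$

Theorem 1 of [10] asserts that, under (A.1)–(A.6), $s$ vanishes identically after a finite time if

$$
\rho\ge\phi\bar\delta(1+\bar r)\|E\|\,\|x\|+\eta, \tag{12}
$$

where $\phi>1$ and $\eta>0$ are arbitrary. We call (12) the *printed gain condition*.

### 4.2 Stability Analysis

Equation (11) shows what the gain has to dominate.

**Theorem 1.** *Apply (10) to (1) under (A.1)–(A.6). Let $\eta>0$, and suppose that for almost every $t\ge t_0$,*

$$
\rho\ge\|w-\hat\xi\|+\bar\delta(1+\bar r)\|S_2E\|\,\|x_\tau\|+\eta. \tag{13}
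$$

*Then $s(t)=0$ for all $t\ge t_0+\|s(t_0)\|_\infty/\eta$.*

**Proof.** Fix a component $s_i$ and a time $t\ge t_0$. Let $a$ be the last zero of $s_i$ in $[t_0,t]$, or $a=t_0$ if there is none. The sign of $s_i$ is constant on $(a,t)$, so integrating (11) gives

$$
|s_i(t)|\le|s_i(a)|+\int_a^t\big(\|w-\hat\xi\|+\|S_2\zeta\|-\rho\big)\,d\theta. \tag{14}
$$

By (4), (A.3), (A.6) and (13), the integrand is at most $-\eta$. If $s_i(t)\ne0$, it follows that $|s_i(a)|>\eta(t-a)\ge0$. Then $a$ is not a zero, so $a=t_0$ and $t<t_0+|s_i(t_0)|/\eta$. $\square$

The argument proves at once that the surface is reached and that it is never left.

To compare it with [10], consider three relations on which the proof there relies:

$$
\hat\xi=w,\qquad \|S_2E\|\le\|E\|,\qquad \|x_\tau\|\le\phi\|x\|. \tag{15}
$$

The first is built into the closed loop [10, (34)]. The second is what would justify the final estimate after $S_2$ is lost between [10, (36)] and [10, (37)]. The third is the Razumikhin inequality, used in [10, (40)] as though it held along the whole trajectory.

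None of the three follows from (A.1)–(A.6). If they do hold from some time on, take that time as $t_0$. Then (12) implies (13), and Theorem 1 gives the printed conclusion with the printed gain.

The delayed state $x_\tau(t)=(x_1(h(t)),y(t))$ in (13) is measured, unlike the current state in (12). The first term of (13) vanishes when the observer is exact. Otherwise it can be bounded by measured signals, at the price of a larger gain. Put $L=\|A\|+\bar\delta\|D_2\|$ and

$$
\begin{aligned}
N(t)&=e^{L\tau(t)}\Big(\|y(t)\|+\max_{[h(t),t]}\|x_1\|\Big),\\
W(t)&=\|B_1\|\alpha+\bar\delta\Big(\|D_1\|+\tau(t)e^{\|A_{22}\|\tau(t)}\|A_{12}\|\|D_2\|\Big)N(t).
\end{aligned}
$$

**Corollary 1.** *Apply (10) to (1) under (A.1)–(A.6), with any observer gains and initial data. If $\eta>0$ and, for $t\ge t_0$,*

$$
\rho\ge\|\hat\xi\|+W+\bar\delta(1+\bar r)\|S_2E\|\,\|x_\tau\|+\eta, \tag{16}
$$

*then $s(t)=0$ for all $t\ge t_0+\|s(t_0)\|_\infty/\eta$.*

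**Proof.** Since $\|\dot x_2\|\le L\|x\|$, every $\theta\in[h(t),t]$ satisfies

$$
\|x(\theta)\|\le\max_{[h(t),t]}\|x_1\|+\|y(t)\|+L\int_{h(t)}^\theta\|x\| .
$$

Gronwall's inequality gives $\|x(\theta)\|\le N(t)$. Hence $\|w\|\le W$ by (3) and (4), and (16) implies (13). $\square$

With equality in (16), the closed-loop equations grow at most affinely in the running maximum of the states, so there is no finite escape time.

We now return to the printed gain; the results above do not depend on what follows. Suppose that $\tau\le\bar\tau$ and that $\bar A_{22}=A_{22}-A_{21}S_2$ is Hurwitz, as it is in the design of [10]. Set

$$
\bar E=\max_{0\le\theta\le\bar\tau}\|e^{A_{22}\theta}D_2\|,\qquad
\gamma=\int_0^\infty\|e^{\bar A_{22}\theta}\|\,d\theta,\qquad
q=\sqrt m\,\bar\tau\|S_2\|,
$$

$$
K=\bar E\Big[q+\bar\tau+\gamma\sqrt{1+\|S_2\|^2}\,\big(q\|A_{21}\|+1+\bar r\big)\Big].
$$

**Corollary 2.** *Apply (10) to (1) under (A.1)–(A.6), with $\tau\le\bar\tau$ and $\bar A_{22}$ Hurwitz. Suppose that, for $t\ge t_0$, the printed condition (12) holds and*

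1. *$\|w-\hat\xi\|\le\varepsilon$ for some constant $\varepsilon<\eta$;*
2. *$\|S_2E(t)\|\le\phi(1+\bar r)\|E(h(t))\|$;*
3. *$K\bar\delta<1$.*

*Then $x(t)\to0$, and $s\equiv0$ after a finite time.*

For a constant delay, condition 2 holds if $\|S_2\|\le\phi(1+\bar r)$. In general it holds if $\|S_2\|e^{\|A_{22}\|\bar r\bar\tau}\le\phi(1+\bar r)$, because $|\tau(t)-\tau(h(t))|\le\bar r\bar\tau$.

The proof rests on the fact that the factor $\dot h$ in $\zeta$ is the Jacobian of the time shift, a device familiar from Lyapunov–Krasovskii functionals. It ends with a standard small-gain argument (compare [12]), which we write out.

**Proof.** For $\theta\ge0$, let $g(\theta)=\bar\delta\|S_2E(h^{-1}(\theta))\|\,\|x(\theta)\|$. Then $\|S_2\zeta(t)\|\le\dot h(t)g(h(t))$. Condition 2 and (12) give $g\le\rho-\eta$ on $[t_0,\infty)$. Thus, for $t_0\le a\le t$,

$$
\int_a^t\|S_2\zeta\|\le\int_{h(a)}^{h(t)}g\le\int_{h(a)}^ag+\int_a^t(\rho-\eta).
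$$

Inequality (14) holds for any gain. With $a=a_i(t)$ chosen as there, it gives

$$
|s_i(t)|\le|s_i(a)|+\int_{h(a)}^ag-(\eta-\varepsilon)(t-a). \tag{17}
$$

The function $a_i$ is nondecreasing. If it were bounded, the right side of (17) would eventually be negative. Hence $a_i(t)\to\infty$, and $s_i(a_i(t))=0$ for large $t$.

Let $X(t)=\max_{[0,t]}\|x\|$. From (17), (4) and (3),

$$
\|s\|\le\|s(t_0)\|+q\bar E\bar\delta X,\qquad
\|\zeta\|\le(1+\bar r)\bar E\bar\delta X,\qquad
\|\tilde x_2\|\le\bar\tau\bar E\bar\delta X. \tag{18}
$$

Since $x_1=s-S_2\hat x_2$, we also have

$$
\dot{\hat x}_2=\bar A_{22}\hat x_2+A_{21}s+\zeta,\qquad
\|x\|\le\|s\|+\|\tilde x_2\|+\sqrt{1+\|S_2\|^2}\,\|\hat x_2\|. \tag{19}
$$

Variation of constants in (19), together with (18), gives $\|x(t)\|\le C+K\bar\delta X(t)$ for $t\ge t_0$, with $C$ independent of $t$. By condition 3, $x$ is bounded.

Let $\ell=\limsup_{t\to\infty}\|x(t)\|$. Both $h(t)$ and $h(a_i(t))$ tend to infinity. Therefore (17), (4) and (3) bound the essential upper limits of $\|s\|$, $\|\zeta\|$ and $\|\tilde x_2\|$ by $q\bar E\bar\delta\ell$, $(1+\bar r)\bar E\bar\delta\ell$ and $\bar\tau\bar E\bar\delta\ell$, respectively. As $\bar A_{22}$ is Hurwitz, (19) yields $\ell\le K\bar\delta\ell$. So $\ell=0$.

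The middle term of (13) is consequently at most $(\eta-\varepsilon)/2$ from some time on. Since $\rho\ge\eta$, Theorem 1 applies from that time with $(\eta-\varepsilon)/2$ in place of $\eta$. $\square$

The same estimates give convergence for the corrected gains (13) and (16). There $s\equiv0$ eventually, so (18) and (19) apply with $q=0$ after increasing $t_0$. Hence $x(t)\to0$ if $\tau\le\bar\tau$, $\bar A_{22}$ is Hurwitz and $K\bar\delta<1$, with $K$ computed for $q=0$.

## 5 Counterexamples

Fix any $\phi>1$, $\eta>0$ and $\bar r\in(0,1)$. All three examples use a constant delay and the controllable plant

$$
\dot x_1=u+d,\qquad \dot x_2=x_1-\lambda x_2+D_2\delta,\qquad s=x_1+k\hat x_2, \tag{20}
$$

with $\lambda\ge0$ and $k>0$. Here $w=d$ and $\bar A_{22}=-\lambda-k<0$.

Each example satisfies (A.1)–(A.6), has equality in (12), and has no permanent sliding mode. Each therefore refutes [10, Theorem 1]. Example $j$ also satisfies all hypotheses of Corollary 2 except condition $j$.

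**Example 1 (an equilibrium off the surface).** Take $\lambda=0$, $D_2=1$, $\tau=1$, $d=0$ and $k=3\phi$. Let $\delta=\bar\delta x_2$ with any $\bar\delta\in(0,1/2]$. Start the observer exactly, so that $\hat\xi\equiv w\equiv0$. Define

$$
c=\frac{\eta}{\bar\delta\Big(k-\phi(1+\bar r)\sqrt{1+\bar\delta^2}\Big)}>0,\qquad
x\equiv(-\bar\delta c,\ c),\qquad \rho\equiv k\bar\delta c .
$$

The choice of $c$ gives equality in (12). By (2), $\hat x_2=(1-\bar\delta)c$, so

$$
s\equiv\big(k(1-\bar\delta)-\bar\delta\big)c>0 .
$$

Then (10) gives $\dot x_1=u=-kx_1-\rho=0$, and $\dot x_2=x_1+\bar\delta x_2=0$. This constant state is thus a closed-loop solution that never meets the surface.

The example applies whether $\rho$ is read as a constant or as a state feedback. The Razumikhin inequality holds along it, and $\bar\delta$ can be as small as desired, in particular small enough for condition 3. The failure comes from the missing factor $S_2$.

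**Example 2 (restoring $S_2$ is not enough).** Take $k=D_2=1$, $\tau=\pi$, $d=0$ and again $\hat\xi\equiv0$. Choose $\lambda\ge2$ with $e^{2\lambda}>24\phi$, and let

$$
\delta=-x_1+\lambda(1+\cos t)x_2,\qquad \bar\delta=3\lambda,\qquad
\rho=3\lambda\phi(1+\bar r)e^{-\lambda\pi}\|x\|+\eta .
$$

Whatever the control, $x_2(t)=ce^{\lambda\sin t}$, where we take $c=x_2(0)>0$.

Suppose that $s\equiv0$ from some time on. Then $x_1=-\hat x_2$, and (2) gives

$$
|x_1(t)|\le ce^{\lambda(1-\pi)}+\tfrac12\max_{[t-\pi,t]}|x_1| .
$$

Hence $x_1$ is bounded and $\limsup|x_1|\le2ce^{\lambda(1-\pi)}<ce^{-\lambda}$. At every large time $t\in\frac{3\pi}2+2\pi\mathbb Z$, it follows that

$$
\|x(t)\|\le2ce^{-\lambda},\qquad
\delta(t-\pi)\ge\lambda ce^\lambda-ce^{-\lambda}\ge\tfrac12\lambda ce^\lambda .
$$

Consequently,

$$
\zeta(t)-\rho(t)\ge\lambda ce^{-\lambda\pi}\big(\tfrac12e^\lambda-12\phi e^{-\lambda}\big)-\eta .
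$$

The right side is positive if $c$ is large. By continuity and (11), $\dot s\ge\zeta-\rho>0$ almost everywhere near $t$, which contradicts $s\equiv0$. So, for large $x_2(0)$, no such solution slides permanently. The current state cannot in general replace the delayed state in (13).

**Example 3 (a bounded fault need not be reconstructed).** Take $\lambda=0$, $k=\tau=1$ and $D_2=0$, so that (12) permits $\rho\equiv\eta$. Let $d$ be a periodic square wave with values $\pm\alpha$, where $\alpha>\eta$.

If $s\equiv0$ from some time on, (11) forces $|d-\hat\xi|\le\eta$ almost everywhere thereafter. Since $\hat\xi$ is continuous, its value at a later jump of $d$ lies within $\eta$ of both $\alpha$ and $-\alpha$. This is impossible, whatever the observer gains.

## 6 Conclusions

The printed gain condition of [10] does not guarantee a sliding mode. It omits the matrix $S_2$, uses the current state in place of the delayed one, and leaves out the observer error. With these three points corrected, finite-time sliding follows from one integration of (11), and a suitable gain can be computed from measurements under the original assumptions. The printed gain remains valid under the additional hypotheses of Corollary 2.

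The bounds $W$ and $K$ have not been optimized. Finding the largest uncertainty that the printed gain tolerates is a natural next question.

## References

[1] Z. Artstein. Linear systems with delayed controls: a reduction. *IEEE Trans. Automat. Control* 27(4):869–879, 1982.

[2] C. Edwards and S. K. Spurgeon. *Sliding Mode Control: Theory and Applications.* Taylor & Francis, 1998.

[3] D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti and J.-P. Richard. Comments on finite-time stability of time-delay systems. *Automatica* 50(7):1944–1947, 2014.

[4] E. Fridman, F. Gouaisbaut, M. Dambrine and J.-P. Richard. Sliding mode control of systems with time-varying delays via descriptor approach. *Int. J. Systems Science* 34(8–9):553–559, 2003.

[5] F. Gouaisbaut, M. Dambrine and J.-P. Richard. Robust control of delay systems: a sliding mode control design via LMI. *Systems & Control Letters* 46(4):219–230, 2002.

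[6] M. Krstic. Lyapunov stability of linear predictor feedback for time-varying input delay. *IEEE Trans. Automat. Control* 55(2):554–559, 2010.

[7] V. Léchappé, E. Moulay and F. Plestan. Prediction-based control of LTI systems with input and output time-varying delays. *Systems & Control Letters* 112:24–30, 2018.

[8] O. Makarenkov. A simple proof of the Lyapunov finite-time stability theorem. *C. R. Acad. Sci. Paris, Ser. I* 355:277–281, 2017.

[9] I. Nagesh and C. Edwards. A multivariable super-twisting sliding mode approach. *Automatica* 50(3):984–988, 2014.

[10] H. Pinto, T. R. Oliveira and L. Hsu. Sliding mode control for uncertain systems with time-varying delays via predictor feedback and super-twisting observer. arXiv:2507.21281, 2025.

[11] J.-P. Richard, F. Gouaisbaut and W. Perruquetti. Sliding mode control in the presence of delay. *Kybernetika* 37(3):277–294, 2001.

[12] A. R. Teel. Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem. *IEEE Trans. Automat. Control* 43(7):960–964, 1998.

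[13] V. I. Utkin. *Sliding Modes in Control and Optimization.* Springer, 1992.
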